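# Dominant Resource Fairness with Group Sharing Incentive on Heterogeneous Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-resource allocation on heterogeneous servers in the model of Wang, Li and Liang, where tasks are divisible, demands are positive, and any task may run on any server. Their mechanism, DRFH, is envy-free, Pareto optimal and truthful, and its successor CDRF adds sharing incentive for individual users. Neither protects groups: with $n$ users and two resources, half of the users may each run $\Omega(n)$ times more tasks by leaving with their share of the servers. We design a polynomial-time mechanism, called MDRF, that is envy-free, Pareto optimal and group strategyproof, and that reduces to Dominant Resource Fairness (DRF) on one server. Under MDRF, no group gains by dividing its share of the servers into dedicated clouds. If its members may also pack their tasks together, they cannot all gain more than a factor of $m$, the number of resources. No mechanism that reduces to DRF has a better factor. MDRF gives up two secondary properties of DRFH, population monotonicity and global bottleneck fairness. We prove this unavoidable: an envy-free and Pareto optimal mechanism with either property has no constant group guarantee, even with two resources.

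## I. Introduction

A cloud cluster is assembled from servers of many shapes, and its users need CPU, memory and other resources in very different proportions. For a single server, Dominant Resource Fairness (DRF) [2] divides the resources fairly and efficiently, and gives nobody a reason to lie. Wang, Li and Liang [1] carried this idea to heterogeneous servers. Their main result is that their mechanism, DRFH, is *envy-free*, *Pareto optimal* and *truthful*, and coincides with DRF on one server.

They also considered whether a user would rather run on a *dedicated cloud* holding a $1/n$ share of each kind of server. DRFH does not rule this out. The CDRF mechanism of Friedman, Ghodsi and Psomas [4] does, while keeping the properties above.

On heterogeneous servers, however, protecting each user separately is not enough. Two users who leave with their dedicated clouds can swap machines, one taking the high-memory servers and the other the high-CPU servers. We show that under both DRFH and CDRF, such swaps can raise the throughput of half the users by a factor linear in $n$ (Sec. III-D). Proportional fairness prevents them, but it is not truthful [2].

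This paper proposes **MDRF**, or **M**arket-weighted **DRF**. It first computes how many tasks each user would run if the servers were leased in a market with equal budgets. It then scales these numbers up together, as far as multi-resource packing permits. For positive demands and divisible tasks without placement constraints, we prove that MDRF is envy-free, Pareto optimal and *group strategyproof*, and that it reduces to DRF on one server. In addition, it has *group sharing incentive*: no group gains by leaving and swapping machines. To our knowledge, no earlier mechanism combines these properties (Table I).

**Table I.** Mechanisms in the model of [1]. All five are envy-free.

| Mechanism | Pareto optimal | Truthful | DRF on one server | Sharing incentive | Group sharing incentive |
|---|---|---|---|---|---|
| DRFH [1], [3] | yes | yes | yes | no | no |
| CDRF, TSF [4], [5] | yes | yes | yes | yes | no; factor $\Theta(1/n)$ |
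| Time-shared PS-DSF [7] | no | yes | no | yes | yes |
| Proportional fairness | yes | no | no | yes | yes |
| **MDRF** | yes | yes | yes | yes | yes |

We also establish the limits of this result (Sec. IV-D). Against groups that pack their tasks together, MDRF guarantees a factor of $1/m$, whatever the numbers of users and servers. This is optimal among mechanisms that reduce to DRF, and no truthful mechanism attains factor 1. The two properties of DRFH that MDRF lacks cannot be restored. In particular, population monotonicity, together with envy-freeness, Pareto optimality and sharing incentive, forces the same $O(1/n)$ factor that CDRF has.

## II. Related Work

Ghodsi *et al.* [2] introduced DRF. Group strategyproofness on one server is studied by Parkes *et al.* [10] and by Li and Xue [11]. Bei *et al.* [12] and Lou and Luo [13] improve the utilitarian welfare of DRF for two resources and prove limits for more. These works concern a single resource pool.

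For heterogeneous servers, the journal version of DRFH [3] shows that no joint lie benefits all the liars. CDRF [4] applies the Kalai–Smorodinsky bargaining solution, measuring each user's tasks against what it could run alone. TSF [5] extends this rule to placement constraints, and TSF-ER [6] to an external resource. Without these features, both coincide with CDRF.

The work closest to our construction is PS-DSF, due to Khamse-Ashari *et al.* [7], [8]. When servers can only be time-shared, they show that PS-DSF is envy-free, has sharing incentive, resists individual lies, and coincides with proportional fairness. That time-shared allocation is the first step of MDRF. When the resources of a server can be divided separately, as they can here, they report that PS-DSF is in general neither Pareto optimal nor truthful. Our additional step restores Pareto optimality. Its incentive analysis needs more than truthfulness of the first step, because a liar might lose in that step and recover more through the common scaling factor.

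The Partial Allocation mechanism of Cole *et al.* [9] is truthful and gives every user at least $1/e$ of its proportionally fair utility. This implies a constant group guarantee. However, the mechanism discards resources, and it has neither Pareto optimality nor sharing incentive.

Several tools come from economics. We use the linear market of Eisenberg and Gale [14], and the classical price argument that competitive allocations from equal incomes resist coalitions (see [16]). Lemma 2 is in the spirit of comparative statics under gross substitutes [17]. The device of adding and then removing users in Proposition 9 is in the spirit of Thomson's characterization of the Kalai–Smorodinsky solution [18].

## III. System Model and Allocation Properties

### A. Basic Setting

We follow [1], without normalizing units. There are $k$ servers, $m$ resources and a set $U$ of $n$ users. Server $l$ has capacity vector $\mathbf c_l=(c_{l1},\dots,c_{lm})$. Each task of user $i$ requires $\mathbf D_i=(D_{i1},\dots,D_{im})$, where every $D_{ir}>0$. A server lacking some resource can host no task, so we also take every $c_{lr}>0$. Tasks are divisible and may run on any server. Until Sec. V, every user has infinitely many tasks.

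Define
$$v_{il}=\min_r \frac{c_{lr}}{D_{ir}},\qquad h_i=\sum_l v_{il}.$$
These are the numbers of tasks that user $i$ could run alone on server $l$ and on the whole cluster. A resource attaining the minimum is *dominant for $i$ on $l$*. A resource maximizing $D_{ir}/\sum_l c_{lr}$ is *globally dominant* for $i$.

### B. Resource Allocation

A *placement* assigns $x_{il}\ge0$ tasks of user $i$ to server $l$, subject to
$$\sum_i x_{il}D_{ir}\le c_{lr}\qquad\text{for all } l,r.$$
As in [1], allocations are non-wasteful, so user $i$ receives the bundle $x_{il}\mathbf D_i$ on server $l$. Its total number of tasks is $x_i=\sum_l x_{il}$. A task vector $x=(x_i)$ is *feasible* if some placement yields it. Any nonnegative vector below a feasible vector is feasible.

Given the bundles of user $j$, user $i$ could run $\rho(\mathbf D_i,\mathbf D_j)\,x_j$ tasks, where
$$\rho(\mathbf D,\mathbf D')=\min_r D'_r/D_r .$$
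Likewise, a user who reports $\mathbf D'_i$ and is granted $x'_i$ tasks can run $\rho(\mathbf D_i,\mathbf D'_i)\,x'_i$ real tasks. Hence only task vectors matter, and ties between placements may be broken arbitrarily.

**Lemma 1.** *If $y'$ is feasible, $0\le y\le y'$ and $y\ne y'$, then $(1+\delta)y$ is feasible for some $\delta>0$.*

**Proof:** Choose $j$ with $y_j<y'_j$. Take a placement of $y'$, and scale each user's part down to obtain $y$. On a server that hosted $j$, a positive amount of every resource is now idle. For small $\delta$, this server can host $\delta y_i$ more tasks of every user $i$. ∎

### C. Allocation Mechanism and Desirable Properties

A mechanism maps a cluster and the reported demands of any finite set of users to a placement. The essential properties are the following.

*Envy-freeness:* $x_i\ge\rho(\mathbf D_i,\mathbf D_j)\,x_j$ for all $i,j$.

*Pareto optimality:* No feasible $y\ne x$ satisfies $y\ge x$.

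*Group strategyproofness:* Whatever the others report, no joint misreport gives every liar at least as many real tasks and some liar more. The case of one liar is *truthfulness*.

We also consider five further properties.

*Single-server DRF:* When $k=1$, the dominant shares $x_i/v_{i1}$ are equal and as large as possible.

*Single-resource fairness:* When $m=1$, the resource is split equally.

*Server-wise bottleneck fairness* [7]: A resource that is dominant for every user on every server is split equally.

*Global bottleneck fairness* [1]: A resource that is globally dominant for every user is allocated in a max-min fair way.

*Population monotonicity:* The departure of a user reduces nobody else's number of tasks.

To define sharing incentive, let a nonempty group $T\subseteq U$ leave with the fraction $|T|/n$ of every server. It may use this share in two ways.

- A *dedicated plan* gives member $i$ a fraction $\zeta_{il}\ge0$ of server $l$, where $\sum_{i\in T}\zeta_{il}\le |T|/n$. Member $i$ then runs $y_i=\sum_l v_{il}\zeta_{il}$ tasks.
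- A *pooled plan* is any placement $(y_{il})_{i\in T}$ within the capacities $(|T|/n)\,\mathbf c_l$. Member $i$ then runs $y_i=\sum_l y_{il}$ tasks.

If $l$ stands for a large class of identical machines, a dedicated plan hands whole machines to the members. Every dedicated plan is also a pooled plan.

**Definition 1.** An allocation has *dedicated factor* $\beta$ if, for every nonempty $T$ and every dedicated plan $y$ of $T$, some $i\in T$ has $x_i\ge\beta y_i$. The *pooled factor* is defined in the same way with pooled plans. A mechanism has a factor if all its allocations do. *Group sharing incentive* means dedicated factor 1.

For one-member groups, group sharing incentive says that $x_i\ge h_i/n$. This is the usual *sharing incentive*. Pooled factor 1 says that the allocation lies in the core from equal division.

### D. Fixed-Share Mechanisms and Their Weakness

Take the two servers used as an example in [1], with (2 CPUs, 12 GB) and (12 CPUs, 2 GB). Let user 1 demand $(0.2,1)$, and let users $2,\dots,5$ demand $(1,0.2)$. Adding the CPU constraint of server 1 to five times the memory constraint of server 2 gives
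$$0.2\,x_1+x_2+x_3+x_4+x_5\le12. \tag{1}$$
Here DRFH and CDRF both equalize the numbers of tasks, so each user runs at most $20/7<3$. Yet users 1 and 2 together own $2/5$ of each server. If each takes the part that suits it, both run 4 tasks.

The gap grows with the system. Call a mechanism *fixed-share* if it equalizes $x_if(\mathbf D_i)$ for some positive function $f$, which may depend on the cluster and on $n$. DRFH uses $f(\mathbf D_i)=\max_r D_{ir}/\sum_l c_{lr}$, and CDRF uses $f(\mathbf D_i)=1/h_i$.

For $L\ge3$, the *ladder* with ratio $L$ is the two-resource cluster
$$\mathbf c_l=(L^{l},L^{-l}),\qquad l=1,\dots,k.$$
A user with demand $\mathbf c_l$ is *matched* to server $l$. Alone, it can run $L^{-|l-l'|}$ tasks on server $l'$, and hence between 1 and 2 tasks on the whole ladder.

**Proposition 1 (Fixed shares).** *For every even $n$, every fixed-share mechanism has dedicated factor at most $8/n$ on some instance with $n$ users and two resources.*

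**Proof:** Take a ladder with $n/2+1$ servers, and let $l_0$ minimize $f(\mathbf c_l)$. Match $n/2$ users to $l_0$ and one user to each other server. The users matched to $l_0$ run at most 2 tasks in total, hence at most $4/n$ each. By the choice of $l_0$, every other user also runs at most $4/n$ tasks. These other users own half of every server, so each can run $1/2$ task on its matched server. ∎

Sharing incentive alone implies factor $1/n$, since $y_i\le h_i$ in every plan. The worst-case factor of CDRF is therefore $\Theta(1/n)$.

## IV. MDRF Allocation and Its Properties

By Proposition 1, the measure of a user's share must depend on the competition for the servers that suit it. MDRF measures this competition by prices.

### A. MDRF Allocation

A *lease* is a matrix $z\ge0$ with $\sum_i z_{il}=1$ for every $l$. User $i$ holds the fraction $z_{il}$ of server $l$ and runs $w_i=\sum_l v_{il}z_{il}$ tasks. The vector $w$ is feasible.

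Given prices $p_l>0$, let $\alpha_i=\min_l p_l/v_{il}$ be the lowest cost of one task of user $i$. The prices *support* the lease if $z_{il}>0$ implies $p_l=\alpha_iv_{il}$. In that case,
$$p_l\ge\alpha_iv_{il}\ \text{ for all } i,l,\qquad \sum_l p_lz_{il}=\alpha_iw_i\ \text{ for all } i. \tag{2}$$

We use the following theorem of Eisenberg and Gale [14]. For positive $(v_{il})$, there is a supported lease in which every user spends exactly one unit, that is, $\alpha_iw_i=1$. Every such lease maximizes $\sum_i\log w_i$ over all leases, so the vector $w$ is unique. We call the lease and its prices a *market equilibrium*. Since all budgets are spent, $\sum_l p_l=n$.

MDRF has two steps.

1. Compute the equilibrium vector $w$ from the reported demands.
2. Solve the following linear program in $t$ and $x_{il}\ge0$, and output its placement:
$$\max\ t\quad\text{s.t.}\quad \sum_l x_{il}=t\,w_i\ \ \forall i,\qquad \sum_i x_{il}D_{ir}\le c_{lr}\ \ \forall l,r. \tag{3}$$

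Thus $x=tw$, and $t\ge1$ because $w$ is feasible. No money is charged, and the final placement need not follow the lease.

In the example of Sec. III-D, the prices are $(1,4)$ and $w=(10,2.5,2.5,2.5,2.5)$. By (1), $t=1$. For an example where the second step matters, take one server $(1,1)$ and demands $(1,\epsilon)$ and $(\epsilon,1)$ with $\epsilon<1$. Then $w=(1/2,1/2)$ and $t=2/(1+\epsilon)$.

**Theorem 1.** *In the model of Sec. III, MDRF is envy-free, Pareto optimal and group strategyproof. It has group sharing incentive and pooled factor $1/m$. It also satisfies single-server DRF, single-resource fairness and server-wise bottleneck fairness.*

The theorem follows from Propositions 2–6. The key to the incentive analysis is the following comparison of two markets. It does not refer to budgets, so we can reuse it in Sec. V.

**Lemma 2.** *Let $(z,p)$ and $(z',p')$ be supported leases for positive rates $v$ and $v'$. Suppose that $v'_{jl}\le v_{jl}$ for all $j,l$, with equality for every user $j$ outside a set $C$. Put $\theta_j=\alpha_j/\alpha'_j$. Let $\theta>0$ satisfy $\theta<\theta_i$ for all $i\in C$, and define*
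$$J=\{j:\theta_j\le\theta\},\qquad H=U\setminus J.$$
*Then*
$$\text{(a)}\ \ \sum_{j\in J}\alpha'_j(w'_j-w_j)\ge0,\qquad\qquad \text{(b)}\ \ \sum_{j\in H}\alpha_j(w'_j-w_j)\le0 .$$

**Proof:** Let $G=\{l:p'_l\ge p_l/\theta\}$. We make two observations.

First, *under $z$, users in $J$ lease only servers in $G$.* Let $j\in J$ and $z_{jl}>0$. Since $j\notin C$,
$$p'_l\ge\alpha'_jv'_{jl}=\alpha'_jv_{jl}=p_l/\theta_j\ge p_l/\theta .$$

Second, *under $z'$, servers in $G$ are leased only by users in $J$.* If $l\in G$ and $z'_{jl}>0$, then
$$p_l/\theta\le p'_l=\alpha'_jv'_{jl}\le\alpha'_jv_{jl}\le p_l/\theta_j ,$$
so $\theta_j\le\theta$.

The second observation, the first observation and (2) give, in this order,
$$\sum_{j\in J}\alpha'_jw'_j\ \ge\ \sum_{l\in G}p'_l\ \ge\ \sum_{j\in J}\sum_l p'_lz_{jl}\ \ge\ \sum_{j\in J}\alpha'_jw_j .$$
This is (a).

The observations also say that servers outside $G$ are leased only by $H$ under $z$, and that $H$ leases only servers outside $G$ under $z'$. Since $p_l\ge\alpha_jv_{jl}\ge\alpha_jv'_{jl}$, we get
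$$\sum_{j\in H}\alpha_jw_j\ \ge\ \sum_{l\notin G}p_l\ \ge\ \sum_{j\in H}\sum_l p_lz'_{jl}\ \ge\ \sum_{j\in H}\alpha_jw'_j .$$
This is (b). ∎

### B. Analysis of Essential Properties

We begin with envy, which is ruled out because all users face the same prices.

**Proposition 2 (Envy-freeness).** *MDRF is envy-free.*

**Proof:** Let $\rho=\rho(\mathbf D_i,\mathbf D_j)$. Then $\rho\mathbf D_i\le\mathbf D_j$, so $v_{il}\ge\rho v_{jl}$ for all $l$. Since $w_i=1/\alpha_i=\max_l v_{il}/p_l$, it follows that $w_i\ge\rho w_j$. Multiplying by $t$ gives $x_i\ge\rho x_j$. ∎

**Proposition 3 (Pareto optimality).** *MDRF is Pareto optimal.*

**Proof:** If a feasible $y\ne x$ satisfied $y\ge x$, Lemma 1 would make $(1+\delta)tw$ feasible. This contradicts the maximality of $t$. ∎

We next show that whenever a lie changes the task vector, the largest proportional loss falls on one of the liars.

**Proposition 4 (Group strategyproofness).** *Let a nonempty set $C$ of users misreport, with all other reports fixed. Under MDRF, either some member of $C$ runs strictly fewer real tasks, or nobody's number of tasks changes.*

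**Proof:** Treat the fixed reports of the other users as their demands. Unprimed symbols refer to the outcome when $C$ is truthful, and primed symbols to the outcome after the lie.

*Step 1: Normalization.* Dividing a report $\mathbf D'_i$ by a constant $\rho>0$ multiplies $v'_{il}$, $w'_i$ and $x'_i$ by $\rho$. It leaves $t'$ and the other users' tasks unchanged. It therefore changes nobody's number of real tasks, and we may assume $\rho(\mathbf D_i,\mathbf D'_i)=1$ for all $i\in C$.

Then $\mathbf D'_i\ge\mathbf D_i$, and member $i$ runs exactly $x'_i$ real tasks. Moreover, $v'\le v$, and $x'$ is feasible for the true demands.

*Step 2: A liar has the smallest ratio.* In equilibrium, $\theta_j=\alpha_j/\alpha'_j=w'_j/w_j$. Let $\theta=\min_j\theta_j$, and suppose that no member of $C$ attains this minimum. Then Lemma 2 applies, and both $J$ and $H\supseteq C$ are nonempty.

Every $j\in J$ has $w'_j=\theta w_j$, so (a) gives $\theta\ge1$. Every $j\in H$ then has $w'_j>\theta w_j\ge w_j$, which contradicts (b). Hence some $i\in C$ has $\theta_i=\theta$.

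*Step 3: Conclusion.* For this $i$ and every user $j$,
$$\frac{x'_j}{x_j}=\frac{t'}{t}\,\theta_j\ \ge\ \frac{t'}{t}\,\theta_i=\frac{x'_i}{x_i}.$$
If $i$ does not lose, then $x'\ge x$. As $x'$ is feasible for the true demands, Proposition 3 gives $x'=x$. ∎

### C. Analysis of Sharing Incentive and Other Properties

Let $\mu$ be the smallest integer such that every server $l$ has a set $R_l$ of at most $\mu$ resources that contains, for each user, a resource dominant for it on $l$. Always $\mu\le m$.

**Proposition 5 (Group sharing incentive).** *Under MDRF, every nonempty group $T$ satisfies*
$$\frac1{|T|}\sum_{i\in T}\frac{y_i}{x_i}\le\begin{cases}1&\text{for every dedicated plan } y,\\ \mu&\text{for every pooled plan } y.\end{cases}$$
*Hence MDRF has group sharing incentive and pooled factor $1/m$.*

**Proof:** Let $y_{il}$ be the number of tasks that member $i$ runs on server $l$ under the plan. Since $1/x_i\le1/w_i=\alpha_i\le p_l/v_{il}$,
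$$\sum_{i\in T}\frac{y_i}{x_i}\le\sum_l p_l\sum_{i\in T}\frac{y_{il}}{v_{il}} .$$
For a dedicated plan, the inner sum equals $\sum_{i\in T}\zeta_{il}\le|T|/n$. For a pooled plan,
$$\sum_{i\in T}\frac{y_{il}}{v_{il}}\le\sum_{r\in R_l}\sum_{i\in T}\frac{y_{il}D_{ir}}{c_{lr}}\le\mu\,\frac{|T|}{n}.$$
Both bounds follow from $\sum_l p_l=n$. Finally, some member's ratio $y_i/x_i$ is at most the average. ∎

Taking $T=U$ and using the AM–GM inequality, we obtain, for every feasible $y$,
$$\Big(\prod_i x_i\Big)^{1/n}\ge\frac1\mu\Big(\prod_i y_i\Big)^{1/n}.$$
Thus MDRF attains at least $1/m$ of the optimal Nash welfare. It attains the optimum when each server has a single bottleneck resource, even if this resource differs between servers.

In contrast, fixed-share mechanisms attain only an $O(n^{-1/2})$ fraction on the instance of Proposition 1. Their geometric mean is at most $4/n$, while giving each server to its matched users yields $\sqrt{2/n}$.

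**Proposition 6 (Special cases).** *MDRF satisfies single-server DRF, server-wise bottleneck fairness and single-resource fairness.*

**Proof:** With one server, $p_1=n$ and $w_i=v_{i1}/n$. All dominant shares then equal $t/n$, and (3) maximizes this value.

If $r$ is dominant for every user on every server, then $h_i=\sum_l c_{lr}/D_{ir}$. Proposition 5 with $T=\{i\}$ gives $x_iD_{ir}\ge\frac1n\sum_l c_{lr}$ for every $i$, and feasibility forces equality. This includes the case $m=1$. ∎

### D. Discussion of Optimality

We first show that the pooled factor in Theorem 1 cannot be improved.

**Proposition 7 (Optimality of $1/m$).** *With $m$ resources, no mechanism satisfying single-server DRF has a pooled factor greater than $1/m$.*

**Proof:** Take one server with unit capacities. Let $n-m$ users demand $(1,\dots,1)$. For each resource, add one user demanding 1 of that resource and $\epsilon<1$ of every other. DRF gives all users the same number of tasks, which is at most $1/(n-m+1)$.

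The $m$ added users have a pooled plan in which each runs $m/\big(n(1+(m-1)\epsilon)\big)$ tasks. The ratio of these two quantities tends to $1/m$ as $\epsilon\to0$ and $n\to\infty$. ∎

Dropping single-server DRF would not make the pooled guarantee exact.

**Proposition 8 (No exact pooled guarantee).** *No truthful mechanism has pooled factor 1, even with one server, two resources and five users.*

**Proof:** Let the capacity be $(5,5)$. Pooled factor 1 requires
$$\max_r\sum_{i\in T}x_iD_{ir}\ge|T|\qquad\text{for every } T, \tag{4}$$
since otherwise all members of $T$ could gain.

Let users 3, 4, 5 demand $(0.9,1)$. By (4), each such user $j$ has $x_j\ge1$. Any user $i$ with demand $(1.1,1)$ satisfies $x_i+x_j\ge2$ for each such $j$. Otherwise $x_i<x_j$, so $1.1x_i+0.9x_j<x_i+x_j<2$, contrary to (4).

First let users 1 and 2 both demand $(1.1,1)$. Resource 2 gives
$$5\ge(x_1+x_3)+(x_2+x_4)+x_5\ge2+2+1 .$$
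So $x_5=1$ and $x_1+x_3=2$. Exchanging the roles of users 3 and 5 gives $x_3=1$, and hence $x_1=1$.

Now change the true demand of user 1 to $(1.1,0.5)$. It could still report $(1.1,1)$, so truthfulness gives $x_1=1+u$ with $u\ge0$. Write $x_3+x_4+x_5=3(1+s)$ with $s\ge0$. Averaging the three inequalities $x_2+x_j\ge2$ gives $x_2\ge1-s$. The capacity of resource 1 then implies
$$1.1u+1.6s\le0.1 .$$
The group $\{1,3,4,5\}$ thus uses $3.8+1.1u+2.7s<4$ of resource 1 and $3.5+0.5u+3s<4$ of resource 2. This contradicts (4). ∎

We now turn to the two properties of DRFH that Theorem 1 omits. Neither of the next two results assumes truthfulness.

**Proposition 9 (Cost of population monotonicity).** *Let a mechanism be envy-free, Pareto optimal and population monotonic. Suppose that it always gives $x_i\ge\gamma h_i/n$, for a constant $0<\gamma\le1$. Then, for infinitely many $n$, its dedicated factor is at most $400/(\gamma^2n)$ on some instance with $n$ users and two resources.*

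*In particular, no envy-free, Pareto optimal and population monotonic mechanism has a positive dedicated factor.*

**Proof:** Fix $k\ge2$ and take the ladder with $k$ servers and ratio $L=3k$. We use three kinds of users.

- For each $l$, one user $s_l$ is matched to server $l$.
- For each $l$, a set $F_l$ of $k$ users has demand $(L^l/k,\ L^{-l})$.
- A set $E$ of $\lceil8k/\gamma\rceil$ users has demand $(L^k,\epsilon)$, with $\epsilon$ chosen below.

The users in $F_l$ can run at most $3^{-|l-l'|}$ tasks on server $l'$, hence at most 2 tasks in total. The users in $E$ can run at most $\sum_l L^{l-k}\le2$ tasks in total. Define the populations
$$B=\{s_1,\dots,s_k\}\cup E,\qquad V_l=\{s_1,\dots,s_k\}\cup F_l .$$
We show that every $s_l$ runs at most $4/k$ tasks in population $B$.

*Step 1: Choice of $\epsilon$.* Population $V_l$ has $2k$ users, so the mechanism gives $s_k$ at least $\gamma/(2k)$ tasks there. Let $y^l$ be the mechanism's task vector for $V_l$, with the entry of $s_k$ reduced by $\gamma/(4k)$.

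By Lemma 1, there is $\delta\in(0,1)$ such that each of $y^1,\dots,y^k$ can be placed within the fraction $1-\delta$ of every server. These vectors do not depend on $\epsilon$. Set $\epsilon=\delta L^{-k}$.

Now fix $l$, and let $x$ be the task vector for the population $B\cup F_l$.

*Step 2: Envy bounds.* The demand of $F_l$ is at most $\mathbf c_l$. By envy-freeness, every user in $F_l$ runs at least $x_{s_l}$ tasks. Similarly, the demand of $E$ is at most $\mathbf c_k$, so every user in $E$ runs at least $x_{s_k}$ tasks. Hence
$$x_{s_l}\le\frac2k,\qquad x_{s_k}\le\frac2{|E|}\le\frac{\gamma}{4k}. \tag{5}$$

*Step 3: The vector $x$ exhausts resource 1.* We have $x\le y^l$ on $V_l$. For $s_k$ this follows from (5). For the other users it follows from population monotonicity, by letting $E$ leave.

We can therefore place the tasks that $x$ gives to $V_l$ so that at least $\delta L^{-k}=\epsilon$ of resource 2 is idle on every server. Filling the remaining resource 1 of a server takes at most one task of $E$, and hence at most $\epsilon$ of resource 2.

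So $E$ can use all of resource 1 that $V_l$ does not use. By Pareto optimality, $x$ uses the entire supply of resource 1.

*Step 4: Departure of $F_l$.* The users in $F_l$ hold at most $2L^l/k$ of resource 1. When they leave, nobody in $B$ loses tasks. By Step 3, user $s_l$ can therefore gain at most this amount of resource 1, which is enough for $2/k$ tasks. By (5), it runs at most $4/k$ tasks in population $B$.

This holds for every $l$, and $B$ does not depend on $l$. Let $n=|B|$, so $k\le n\le10k/\gamma$. The group $\{s_1,\dots,s_k\}$ has a dedicated plan in which each member runs $k/n$ tasks on its matched server. The dedicated factor on $B$ is therefore at most
$$\frac{4n}{k^2}\le\frac{400}{\gamma^2n}.$$

Finally, a dedicated factor $\beta\in(0,1]$ would imply the hypothesis with $\gamma=\beta$, through one-member groups. Letting $k\to\infty$ gives a contradiction. ∎

With $\gamma=1$, Proposition 9 shows that no mechanism keeping all the properties of CDRF can improve the order of its group guarantee.

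DRFH is already known to violate sharing incentive [1], [3]. The following observation traces this to global bottleneck fairness itself.

**Proposition 10 (Cost of global bottleneck fairness).** *No mechanism with global bottleneck fairness has a positive dedicated factor, even with two users, two servers and two resources.*

**Proof:** Take servers $(1,\epsilon)$ and $(\epsilon,1)$, and demands $\mathbf D_1=(1,\epsilon)$ and $\mathbf D_2=(1,1/2)$, where $\epsilon<1/2$. Resource 1 is globally dominant for both users.

If $x_1>x_2$, moving a small bundle from user 1 to user 2 would raise the smaller share of resource 1. Max-min fairness therefore gives $x_1\le x_2\le h_2=3\epsilon$. But user 1 can run $1/2$ task on its half of server 1. Let $\epsilon\to0$. ∎

## V. Practical Considerations

### A. Weighted Users with Finitely Many Tasks

Let user $i$ have a public weight $b_i>0$ and a private number of tasks $q_i\in(0,\infty]$. Its utility is the number of tasks it can run, capped at $q_i$. Write $b(T)=\sum_{i\in T}b_i$. A group $T$ now owns the fraction $b(T)/b(U)$ of each server. For envy, user $i$ scales the bundles of user $j$ by $b_i/b_j$.

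If the vector $q$ is feasible, we output it. Otherwise, let $w$ be the unique optimal task vector of
$$\max\ \sum_i b_i\log w_i\quad\text{s.t.}\quad w_i\le\sum_l v_{il}z_{il},\quad w_i\le q_i,\quad \sum_i z_{il}\le1,\quad z\ge0. \tag{6}$$
We output $x_i=\min\{q_i,tw_i\}$ for the largest $t$ that makes this vector feasible. Such a $t\ge1$ exists, because $w$ is feasible and $q$ is not.

**Proposition 11 (Weights and finite workloads).** *With respect to capped utilities, this mechanism is weighted envy-free and Pareto optimal, and has dedicated factor 1 and pooled factor $1/m$. No joint misreport of demands and task numbers makes all liars strictly better off. In particular, the mechanism is truthful.*

The coalition guarantee here is weaker than in Proposition 4, since it does not cover liars who are indifferent.

**Proof:** If $q$ is feasible, every user is fully served and all claims hold. Assume that it is not, so that $w\ne q$.

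*Prices.* Let $\alpha_i,\nu_i,p_l\ge0$ be Karush–Kuhn–Tucker multipliers for the first three constraint families of (6). They satisfy $b_i/w_i=\alpha_i+\nu_i$. They also satisfy $p_l\ge\alpha_iv_{il}$, with equality when $z_{il}>0$.

A user with $w_i<q_i$ has $\nu_i=0$ and $\alpha_i>0$. Hence all prices are positive, and all servers are fully leased. Every user leases something, so $\alpha_i=\min_l p_l/v_{il}>0$ and $w_i=\sum_l v_{il}z_{il}$ for all $i$. Thus $(z,p)$ is a supported lease, and
$$w_i=\min\{q_i,\ b_i/\alpha_i\},\qquad x_i=\min\{q_i,\ tb_i/\alpha_i\},\qquad\sum_l p_l\le b(U). \tag{7}$$

*Envy.* A fully served user envies nobody. Otherwise, let $\rho=\rho(\mathbf D_i,\mathbf D_j)$. As in Proposition 2, $1/\alpha_i\ge\rho/\alpha_j$, so $x_i/b_i=t/\alpha_i\ge\rho x_j/b_j$.

*Pareto optimality.* If a feasible $y\ne x$ satisfied $y\ge x$, Lemma 1 would allow us to replace $t$ by $(1+\delta)t$.

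*Groups.* A group containing a fully served user has a member who cannot gain. In any other group $T$, (7) gives $b_i/x_i\le\alpha_i\le p_l/v_{il}$ for all members. The computation in Proposition 5 then bounds $\sum_{i\in T}b_iy_i/x_i$ by $b(T)$ for dedicated plans, and by $m\,b(T)$ for pooled plans.

*Incentives.* Suppose that all members of a nonempty set $C$ gain strictly by lying. Normalize their reports as in Proposition 4, multiplying $q'_i$ by $\rho$ when $\mathbf D'_i$ is divided by $\rho$. Every $i\in C$ then satisfies
$$x_i<q_i,\qquad q'_i\ge x'_i>x_i\ge w_i=b_i/\alpha_i .$$

Since $x'$ is feasible for the true demands, Pareto optimality yields a user $j_0\notin C$ with $x'_{j_0}<x_{j_0}\le q_{j_0}$. The mechanism therefore did not output $q'$, and (7) also holds after the lie. With $\theta_j=\alpha_j/\alpha'_j$, it gives
$$\theta_{j_0}<t/t'<\theta_i\qquad\text{for all } i\in C.$$
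Apply Lemma 2 with $\theta=\theta_{j_0}$.

*Case 1: $\theta<1$.* Every $j\in J$ lies outside $C$ and has $\alpha'_j>\alpha_j$, so $w'_j\le w_j$. For $j_0$ this is strict, because $w'_{j_0}\le x'_{j_0}<q_{j_0}$. This contradicts (a).

*Case 2: $\theta\ge1$.* Every $j\in H$ has $\alpha'_j<\alpha_j$. If $j\notin C$, then $w'_j\ge w_j$. If $j\in C$, then $w'_j=\min\{q'_j,b_j/\alpha'_j\}>w_j$. This contradicts (b). ∎

### B. Computing the Allocation

For rational inputs, the equilibrium of Sec. IV-A is rational and can be found exactly in polynomial time [15]. Since (3) is a linear program, the mechanism of Theorem 1 runs in polynomial time.

Servers with proportional capacity vectors may be merged beforehand. This changes neither the feasible task vectors nor those obtainable from leases. The size of both steps thus depends on the number of server configurations rather than the number of machines. The Google cluster described in [1] has ten configurations.

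Finally, (3) is the weighted DRFH problem of [1], with weight $w_i\max_r\big(D_{ir}/\sum_l c_{lr}\big)$ for user $i$. A solver for weighted DRFH can therefore be reused once the market has supplied these weights.

## VI. Concluding Remarks

We have strengthened the guarantees of DRFH and CDRF so that they protect groups of users. With positive demands, divisible tasks and no placement constraints, MDRF is envy-free, Pareto optimal and group strategyproof, reduces to DRF on one server, and has exact group sharing incentive. Against groups that pack tasks together, it has the factor $1/m$ of single-server DRF, so server heterogeneity causes no further loss. It gives up population monotonicity and global bottleneck fairness, and neither can be kept.

Our results are analytical, and we have not evaluated MDRF on cluster traces. They do not cover indivisible tasks, zero demands or placement constraints. We also leave open the best pooled factor for group strategyproof, Pareto optimal mechanisms that need not reduce to DRF.
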